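\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{thm-restate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\head}[1]{\par\vspace{2ex}\noindent\textbf{#1}}

\title{How Many Pseudorandom Bits Can a Few Negations Produce?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the security of a negation-limited weak pseudorandom function depends on its output length. We show that circuits with $n$ inputs, $m$ outputs and $\log k$ negations can be distinguished from random functions in $\exp\big(\tilde O(k+k^{5/3}(n/m)^{1/3})\big)$ time. The best earlier bound, $\exp\big(\tilde O(k^{2/3}n^{1/3})\big)$ by Chen, Guo, Li, Lin, and Sun, does not improve with $m$. We also construct families showing that the exponent $(n/m)^{1/3}$ is right, up to logarithmic factors, for any number of negations from $1$ to $O(\log\log n)$. In particular, one negation gives $o(n/\log^3 n)$ output bits with superpolynomial security, while no constant number of negations gives $\Omega(n/\log n)$.

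The distinguishers rest on the fact that a few negations cannot turn slightly biased coins into many fair ones, however many coins are available. We prove this with a \emph{waist inequality} for the solid cube.
\end{abstract}

\maketitle

\section{Introduction}

The number of negation gates measures how far a computation is from being monotone. For a cryptographic primitive, one would like to know how much security a given number of negations can support. In this work we bring in a third quantity, the number of pseudorandom bits produced. We first recall the primitive and what is known about its negation complexity.

\head{Weak pseudorandom functions.}
A pseudorandom function (PRF)~\cite{GGM} looks random to an adversary who chooses the inputs. A \emph{weak} PRF need only look random on uniformly random inputs. This is enough to encrypt a message $M$ as $(x,F(x)\oplus M)$ with a fresh random $x$. Here the output of $F$ has to be as long as the message, so the natural object has many output bits.

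\head{Pseudorandomness with few negations.}
Markov~\cite{Mark} proved that $\lceil\log(n+1)\rceil$ negations suffice for any function of $n$ bits, with any number of outputs. Guo, Malkin, Oliveira, and Rosen~\cite{GMOR} proved that a PRF needs $\log n-O(1)$ negations even for one output bit. They also gave lower bounds for small-bias generators and for extractors from general weak sources.

For one-bit weak PRFs with $\log k$ negations, the learning algorithm of Blais et al.~\cite{BCOST} gives an attack in time $\exp(\tilde O(k\sqrt n))$. Black~\cite{Black} proved nearly optimal sample bounds for testing and learning such functions, also with larger totally ordered ranges. Chen, Guo, Li, Lin, and Sun~\cite{CGLLS} showed that distinguishing is cheaper than learning to high accuracy. They found a slice of the cube on which the function has small influence, and obtained an attack in time $\exp(\tilde O(k^{2/3}n^{1/3}))$.

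\head{The output length.}
For PRFs, the results above show that the output length has essentially no effect on negation complexity. For weak PRFs they leave its effect undetermined. The attack of~\cite{CGLLS} looks at one output bit, and a single NOT gate can feed all the outputs of a circuit. We ask the following question, which does not seem to have been considered before.
\begin{quote}\emph{How many output bits can a weak PRF with a given number of negations have?}\end{quote}
Our answer is that, with few negations, asking for $m$ output bits costs as much security as shortening the input from $n$ bits to $n/m$.

\subsection{Our Results}
We begin with two definitions. As in~\cite{CGLLS}, the key may have any distribution, negations are counted after the key is fixed, and circuit size is unrestricted.

\begin{definition}[Distinguishing from Random Samples]
A \emph{family} is a distribution over functions $F:\{0,1\}^n\to\{0,1\}^m$. It is \emph{distinguished in time $T$} if a time-$T$ algorithm, given samples $(x,F(x))$ with independent uniform $x$, tells a member of the family from a uniformly random function with advantage more than $1/3$. The least such $T$ is its \emph{security}.
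\end{definition}

\begin{definition}[$k$-Layered Functions]
A function $F:\{0,1\}^n\to\{0,1\}^m$ is \emph{$k$-layered} if there is a monotone $\phi:\{0,1\}^n\to[k]$ such that $F(x)\le F(y)$ whenever $x\le y$ and $\phi(x)=\phi(y)$. Strings are compared coordinatewise, and the sets $\phi^{-1}(j)$ are called \emph{layers}.
\end{definition}

The $2^t$-layered functions are exactly those computable with $t$ negations (Lemma~\ref{lem:markov}). Our main result is a distinguisher that becomes faster as the output grows.

\begin{restatable}{theorem}{general}\label{thm:general}
Let $w=\big(k+k^{5/3}(n/m)^{1/3}\big)\log^5 n$, and suppose that $w=o(n)$. Every family of $k$-layered functions from $n$ bits to $m$ bits is distinguished in time $\exp(O(w))$.
\end{restatable}

For $k^3\le m\le nk^2$, the exponent is smaller than that of~\cite{CGLLS} by a factor of $\tilde\Omega(m^{1/3}/k)$. For a constant number of negations, a separate argument saves most of the logarithms. For $m\le n/\log n$ it gives exactly the bound of~\cite{CGLLS}, with $n^{1/3}$ replaced by $(n/m)^{1/3}$.

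\begin{restatable}{theorem}{constantk}\label{thm:constant}
For fixed $k$, every family of $k$-layered functions from $n$ bits to $m$ bits is distinguished in time $\exp\big(O_k(\log n+(n/m)^{1/3}\log^{2/3}n)\big)$. This is polynomial when $m=\Omega(n/\log n)$.
\end{restatable}

Our last result shows, unconditionally, that $n/m$ is the right parameter and $1/3$ the right power.

\begin{restatable}{theorem}{construction}\label{thm:construction}
For all $2\le k\le n$ and $m\ge1$, there are $w=\Omega\big(k+k^{2/3}(n/m)^{1/3}\big)$ and a family of $k$-layered functions from $n$ bits to $m$ bits against which every algorithm using $q$ samples has advantage at most $5mq^22^{-w}$.
\end{restatable}

The three theorems have the following consequences.
\begin{itemize}
\item For $m\le n$ and any number of negations from $1$ to $O(\log\log n)$, the best possible security is $\exp((n/m)^{1/3})$, up to factors polylogarithmic in $n$ in the exponent.
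\item One negation supports superpolynomial security when $m=o(n/\log^3n)$. No constant number of negations does so when $m=\Omega(n/\log n)$.
\item Fix $0<\epsilon<1/3$ and $a>0$. For security $\exp(n^\epsilon)$ with $n^a$ output bits, \emph{one} negation suffices if $a<1-3\epsilon$, and $\Omega(\log n)$ are needed if $a>1-3\epsilon$.
\end{itemize}
We do not determine the optimal power of $k$ (see Section~\ref{sec:discussion}).

\head{Our Techniques.}
We keep the plan of~\cite{CGLLS}: move away from the middle of the cube, and find low-degree structure there. The gain comes from the output weight, which is $m/2\pm O(\sqrt m)$ for a random string. Along a chain inside one layer, output bits can only rise. If the outputs look random, then only an $O(1/\sqrt m)$ fraction of them rise before the chain leaves the layer.

This does not give a better influence bound, since every output may change at a boundary between layers. Moreover, the layers are hidden, and a layer may consist of exponentially many disconnected pieces. We deal with this topologically. A point of $[0,1]^n$ defines a chain by thresholding. We record a few output bits at $s\gg k$ places along the chain, which after smoothing gives a continuous map to $\mathbb R^s$. By a waist inequality, some fiber of this map has a large neighborhood. At most $k$ of the $s$ places meet a boundary between layers, and we deduce that random-looking outputs would make the neighborhood of every fiber too small. Hence some XOR of few outputs is biased when the input bits have a suitable bias of $\tilde O(k^{3/2}/\sqrt m)$. This statement does not depend on the number of variables, so we can apply it to random restrictions and obtain low-degree correlation, in the spirit of Linial, Mansour, and Nisan~\cite{LMN}.

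For constant $k$ we replace the waist inequality by a robust form of Harris's inequality~\cite{Harris}. This step is related to the conductance bound for monotone sets of Ding and Mossel~\cite{DM}.

The construction starts from Talagrand's random DNFs~\cite{Tal}, used on consecutive bands of slices as in~\cite{Black}. The new ingredient is a two-layered map that keeps $m$ such functions \emph{exactly} jointly uniform throughout a band.

\head{Paper Organization.}
Section~2 collects the tools, and Section~3 proves the structural results. Section~4 contains the distinguishers, and Section~5 the construction.

\section{Preliminaries}
We write $\log$ for $\log_2$, $|x|$ for Hamming weight, and $\mu_p$ for the product distribution in which each bit is $1$ with probability $p$. Let $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$. Given $F$ and $S\subseteq[m]$, let $f_S(x)=\chi_S(F(x))$.

For $a,b\in\{0,1\}^m$, put $\cor(a,b)=1-2\dist(a,b)/m$, where $\dist$ is Hamming distance. We call $a,b$ \emph{close} if $\cor(a,b)\ge1/2$. We call $a$ \emph{$\lambda$-balanced} if $\big||a|-m/2\big|\le\lambda\sqrt m$, that is, if $|\cor(a,0^m)|\le2\lambda/\sqrt m$.

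\subsection{Negations and Layers}
The following is a form of Markov's theorem~\cite{Mark}.

\begin{lemma}\label{lem:markov}
A function is computable with AND gates, OR gates, constants, and at most $t$ NOT gates if and only if it is $2^t$-layered.
\end{lemma}
\begin{proof}
Given a circuit, order its NOT gates topologically, and let their inputs be the binary digits of $\phi-1$, most significant first. If $x\le y$, the first digit that differs must rise, so $\phi$ is monotone. If no digit differs, then $F(x)\le F(y)$.

Conversely, on layer $j$ the function $F$ agrees with the monotone map $x\mapsto\bigvee\{F(y):y\le x,\ \phi(y)=j\}$. Binary search on the monotone predicates $[\phi>j]$ finds the digits of $\phi-1$ and their complements with one negation per digit. These select the correct map.
\end{proof}

Being $k$-layered is preserved by fixing variables, adding dummy variables, and discarding outputs. The bit $F_1$ is the parity of the monotone integer function $2\phi+F_1$, and thus an XOR of at most $2k$ monotone functions. So the main theorem of~\cite{CGLLS} gives the following bound, which we use for small $m$.

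\begin{theorem}[Chen et al.~\cite{CGLLS}]\label{thm:old}
If $w=n^{1/3}(k\log n)^{2/3}=o(n)$, then every family of $k$-layered functions is distinguished in time $\exp(O(w))$.
\end{theorem}

\subsection{Random Restrictions}
A \emph{$\sigma$-random restriction} $R$ treats the variables independently. It leaves each one free with probability $\sigma$, and otherwise fixes it to a uniform bit. Filling in the free variables from $\mu_\theta$ produces a sample from $\mu_p$, where $p=1/2+\sigma(\theta-1/2)$. The next lemma is a standard computation with the $p$-biased Fourier expansion (see~\cite{OD}).

\begin{lemma}\label{lem:restrict}
Let $n\ge2$, $\theta\in[1/2,3/4]$ and $f:\{0,1\}^n\to\{\pm1\}$. Suppose that $\E_R\big[(\E_{\mu_\theta}f|_R)^2\big]\ge\beta>0$. Then for every integer $d\ge2\ln(2/\beta)/\sigma$, some $T$ with $|T|\le d$ satisfies $|\E_{\mu_p}[f\chi_T]|\ge n^{-3d}$.
\end{lemma}
\begin{proof}
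Write $f=\sum_U\hat f(U)\prod_{i\in U}\omega_i$, where $\omega_i=(x_i-p)/\sqrt{p(1-p)}$. The variables $\E[\omega_i\mid R]$ are independent, with mean zero and second moment
\[\rho=1-\sigma\frac{\theta(1-\theta)}{p(1-p)}\le1-\frac{3\sigma}4.\]
The hypothesis therefore says that $\sum_U\rho^{|U|}\hat f(U)^2\ge\beta$. Sets of size more than $d$ contribute at most $\rho^d\le\beta/2$. Since $\beta/2\ge e^{-d}$, some $U$ with $|U|\le d$ has $\hat f(U)^2\ge(e(n+1))^{-d}$.

Each $\omega_i$ is a combination of $1$ and $(-1)^{x_i}$ whose coefficients have absolute sum $\sqrt{p/(1-p)}\le\sqrt3$. Hence some $T\subseteq U$ has $|\E_{\mu_p}[f\chi_T]|\ge(3e(n+1))^{-d/2}\ge n^{-3d}$.
\end{proof}

\subsection{The Waist Inequality}
Waist inequalities for neighborhoods of fibers were introduced by Gromov~\cite{Gromov}. We need a version for the $\ell_\infty$ norm.

\begin{theorem}[Klartag~\cite{Klartag}]\label{thm:waist}
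Let $1\le s\le N$ and $0<\epsilon<1/2$, and let $\Phi:[0,1]^N\to\mathbb R^s$ be continuous. For some $y\in\mathbb R^s$, the points of $[0,1]^N$ within $\ell_\infty$-distance $\epsilon$ of $\Phi^{-1}(y)$ have volume at least $(\epsilon/2)^s$.
\end{theorem}

This follows from~\cite[Theorem~5.7]{Klartag}, which gives $\mu(\Phi^{-1}(y)+rK)\ge(r/(2+r))^s$ for $0<r<1$ and any probability measure $\mu$ with a log-concave density on a centrally symmetric convex body $K$. Take $K$ to be the centered unit cube and $r=2\epsilon$. Akopyan and Karasev~\cite[Theorem~5.4]{AK} obtain a better constant.

\section{Correlation Property of $k$-Layered Functions}
In this section we show that, slightly off the middle of the cube, an XOR of few outputs of a $k$-layered function correlates with an XOR of few inputs.

\begin{definition}[$(d,\delta)$-correlation]
A function $F:\{0,1\}^n\to\{0,1\}^m$ is \emph{$(d,\delta)$-correlated} if there are $p\in[1/2,1/2+\delta]$, a nonempty $S\subseteq[m]$ and a set $T\subseteq[n]$ such that $|S|,|T|\le d$ and $|\E_{\mu_p}[f_S\chi_T]|\ge n^{-3d}$.
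\end{definition}

\begin{lemma}\label{lem:main}
Let $F:\{0,1\}^n\to\{0,1\}^m$ be $k$-layered, where $2\le m\le n^3$, and let $0<\sigma\le1$.
\begin{enumerate}
\item[(a)] Put $\ell=8k\lceil\log m\rceil^2$ and $\Delta=660\sqrt{\ell^3/m}$. If $\Delta\le1/4$, then $F$ is $(d,\sigma\Delta)$-correlated for $d=\lceil2\ln(2m^{4\ell})/\sigma\rceil$.
\item[(b)] Put $c=16^{-2^k}$, $C_k=32kc^{-3/2}$ and $\Delta=C_k/\sqrt m$. If $\Delta\le1/4$, then $F$ is $(\lceil C_k/\sigma\rceil,\sigma\Delta)$-correlated.
\end{enumerate}
\end{lemma}

The two parts come from two statements about removing the bias from coins. In both, the number $N$ of coins is arbitrary.

\begin{proposition}\label{prop:waist}
Let $m\ge2$, and let $\ell$ and $\Delta\le1/4$ be as in Lemma~\ref{lem:main}(a). There is a set $\Theta\subseteq[1/2,1/2+\Delta]$ of size at most $\ell$, depending only on $k$ and $m$, with the following property. For every $k$-layered $F:\{0,1\}^N\to\{0,1\}^m$, some $\theta\in\Theta$ and some nonempty $S$ with $|S|\le\ell$ satisfy $|\E_{\mu_\theta}f_S|>m^{-\ell}$.
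\end{proposition}

\begin{proposition}\label{prop:harris}
Let $F:\{0,1\}^N\to\{0,1\}^m$ be $k$-layered, $\lambda>0$ and $0<\Delta\le1/4$. Choose $\theta$ uniformly from $[1/2,1/2+\Delta]$, and then $x,y$ independently from $\mu_\theta$. Then
\[8\Pr[F(x)\text{ is not $\lambda$-balanced}]+\Pr[F(x),F(y)\text{ are close}]\ge16^{-2^k}-\frac{4k\lambda}{\Delta\sqrt m}.\]
\end{proposition}

We derive the lemma before proving the propositions.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $R$ be a $\sigma$-random restriction.

(a) Proposition~\ref{prop:waist} applies to every $F|_R$. There are at most $\ell m^\ell\le m^{2\ell}$ pairs $(\theta,S)$, so one of them satisfies $\E_R[(\E_{\mu_\theta}f_S|_R)^2]\ge m^{-4\ell}$. Apply Lemma~\ref{lem:restrict}, and note that $|S|\le\ell\le d$.

(b) Apply Proposition~\ref{prop:harris} to $F|_R$ with $\lambda=4/\sqrt c$, so that its right side is $c/2$. Average over $R$, and fix a $\theta$ for which the left side is at least $c/2$. Now $x$ and $y$ are two completions of the same random restriction, independent given $R$, and each has law $\mu_p$.

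Suppose first that $F(x)$ fails to be $\lambda$-balanced with probability at least $c/32$. Then
\[\frac2m=\frac c{32}\cdot\frac{4\lambda^2}m\le\E\big[\cor(F(x),0^m)^2\big]=\frac1m+\frac1{m^2}\sum_{i\ne j}\E_{\mu_p}f_{\{i,j\}}.\]
So some $S$ of size two has $\E_{\mu_p}f_S\ge1/m\ge n^{-3}$, and we take $T=\emptyset$.

Otherwise $F(x)$ and $F(y)$ are close with probability at least $c/4$, and
\[\frac c{16}\le\E\big[\cor(F(x),F(y))^2\big]=\frac1m+\frac1{m^2}\sum_{i\ne j}\E_R\big[(\E_{\mu_\theta}f_{\{i,j\}}|_R)^2\big].\]
As $m\ge16C_k^2\ge32/c$, some summand is at least $c/32$. Lemma~\ref{lem:restrict} finishes the proof, since $C_k\ge2\ln(64/c)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:waist}]
Put $L=\lceil\log m\rceil$ and
\[s=4kL,\qquad h=20L^2,\qquad\eta=2k\sqrt{\ell/m},\qquad\epsilon=\frac{\Delta}{3s}=\frac{44h\eta}s,\qquad W=(\epsilon/2)^s.\]
We have $8/m\le\epsilon<1/2$ and $sL=\ell/2$, so
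\begin{equation}\label{eq:W}
W\ge(4/m)^s\ge4^s2^{-\ell/2}.
\end{equation}
Let $\Theta$ consist of the points $\theta_b=1/2+3\epsilon b$ for $0\le b\le s$. Adding dummy variables, we may assume that $N\ge s$. Suppose for contradiction that $|\E_{\mu_\theta}f_S|\le m^{-\ell}$ whenever $\theta\in\Theta$ and $1\le|S|\le\ell$.

\emph{Tail bounds.} Let $\theta\in\Theta$, and draw $x,x'$ independently from $\mu_\theta$. The $\ell$-th moment of $\cor(F(x),0^m)$ is the average of $\E_{\mu_\theta}f_S$ over tuples in $[m]^\ell$, where $S$ is the set of indices of odd multiplicity. For $\cor(F(x),F(x'))$ it is the average of $(\E_{\mu_\theta}f_S)^2$. The fraction of tuples with $S=\emptyset$ is at most $(\ell-1)!!\,m^{-\ell/2}\le(\ell/m)^{\ell/2}$. Both moments are therefore at most $2(\ell/m)^{\ell/2}$. Since $\ell$ is even and $2\sqrt{\ell/m}<1/2$, Markov's inequality gives
\begin{equation}\label{eq:tails}
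\Pr[F(x)\text{ is not $\sqrt\ell$-balanced}]\le2^{1-\ell},\qquad\Pr[F(x),F(x')\text{ are close}]\le2^{1-\ell}.
\end{equation}

\emph{The map.} For $u\in[0,1]^N$, let $x^\theta(u)$ be the string whose $i$-th bit is $[u_i\le\theta]$, and let $x^{(b)}(u)=x^{\theta_b}(u)$. For uniform $u$, the string $x^\theta(u)$ has law $\mu_\theta$. Choose independent uniform tuples $I_1,\dots,I_s\in[m]^h$. Let $G_b(x)$ be the integer whose binary digits are the bits of $F(x)$ in the positions $I_b$. Define $\Phi:[0,1]^N\to\mathbb R^s$ by
\[\Phi_b(u)=\frac1\epsilon\int_{\theta_{b-1}+\epsilon}^{\theta_b-\epsilon}G_b(x^\theta(u))\,d\theta.\]
This map is continuous, because $x^\theta(u)=x^\theta(v)$ outside a set of $\theta$ of measure at most $\|u-v\|_1$.

Given $u$, we classify each $b\in[s]$ as follows.
\begin{itemize}
\item It is a \emph{jump} if $x^{(b-1)}(u)$ and $x^{(b)}(u)$ lie in different layers.
\item It is a \emph{flip} if they lie in the same layer but have different values of $G_b$.
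\item Otherwise it is \emph{still}.
\end{itemize}
There are at most $k-1$ jumps. If $\|u-v\|_\infty\le\epsilon$, then $x^{(b-1)}(u)\le x^\theta(v)\le x^{(b)}(u)$ throughout the range of integration. When $b$ is still, these three strings lie in one layer, where $F$ is monotone, so they have the same value of $G_b$. Thus $\Phi_b(v)=G_b(x^{(b)}(u))$ for every still $b$.

It follows that the $\epsilon$-neighborhood of $\Phi^{-1}(y)$ is covered by the sets
\begin{align*}
\mathcal A&=\{u:F(x^{(b)}(u))\text{ is not $\sqrt\ell$-balanced for some }0\le b\le s\},\\
\mathcal B&=\{u\notin\mathcal A:u\text{ has at least }s-2k\text{ flips}\},\\
\mathcal C_y&=\{u:G_b(x^{(b)}(u))=y_b\text{ for at least }k\text{ values of }b\},
\end{align*}
since a point outside $\mathcal A\cup\mathcal B$ has more than $k$ still indices.

\emph{The volume of $\mathcal A$.} By \eqref{eq:tails} and \eqref{eq:W}, we have $\vol\mathcal A\le(s+1)2^{1-\ell}<W/4$.

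\emph{The volume of $\mathcal B$.} Fix $u\notin\mathcal A$. For each $b$ that is not a jump, let $\eta_b$ be the fraction of outputs that differ between $x^{(b-1)}(u)$ and $x^{(b)}(u)$. These indices form at most $k$ runs of consecutive integers. Along a run the outputs only rise, and their weight grows by at most $2\sqrt{\ell m}$. Hence $\sum_b\eta_b\le\eta$.

Over the choice of the tuples, these indices are flips independently, with probabilities at most $h\eta_b$. Let $j=s-2k\ge s/2$. The probability of at least $j$ flips is at most
\[\frac{(h\eta)^j}{j!}\le\Big(\frac{2eh\eta}s\Big)^j\le\Big(\frac\epsilon8\Big)^{s-2k}\le W\,4^{-s}m^{2k}<\frac W4.\]
So $\E\vol\mathcal B<W/4$.

\emph{The volume of $\mathcal C_y$.} For $J\subseteq[s]$ of size $k$, and independent uniform $u,u'$, let
\[Q_J=\Pr_{u,u'}\big[G_b(x^{(b)}(u))=G_b(x^{(b)}(u'))\text{ for all }b\in J\big].\]
Every $y$ satisfies $\vol\mathcal C_y\le\sum_J\sqrt{Q_J}$. Two strings that are not close agree on a random tuple with probability at most $(3/4)^h$. Using \eqref{eq:tails} and $(3/4)^{20}<2^{-8}$, we get $\E Q_J\le k2^{1-\ell}+(3/4)^{hk}\le(2k+1)2^{-\ell}$. By Jensen's inequality and \eqref{eq:W},
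\[\E\sup_y\vol\mathcal C_y\le2^s\sqrt{2k+1}\,2^{-\ell/2}\le2^{-s}\sqrt{2k+1}\,W<\frac W4.\]

Adding the three bounds, we find tuples for which the $\epsilon$-neighborhood of every fiber has volume less than $W$. This contradicts Theorem~\ref{thm:waist}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:harris}]
First fix $\theta$ and write $\mu=\mu_\theta$. Let $\pi_1$ and $\pi_2$ be the two probabilities in the statement, conditioned on $\theta$. Write $D_tg(x)=g(x^{t\to1})-g(x^{t\to0})$. For $j\in[k]$, let
\[A_j=\{\phi=j,\ F\text{ is $\lambda$-balanced}\},\qquad V_j=\{\phi>j\}\cup\{\phi=j,\ |F|>m/2+\lambda\sqrt m\}.\]
Both $V_j$ and $V_j\cup A_j$ are closed upwards.

For an output $i$, split $A_j$ into $A_{ij}^0$ and $A_{ij}^1$ according to the value of $F_i$. Let $g$ be the indicator of $V_j\cup A_{ij}^1$, and $g'$ that of $V_j\cup A_{ij}^0$. Then $g$ is monotone, and $g'$ decreases exactly on the edges that go up from $A_{ij}^0$ to $A_{ij}^1$. Put $\iota_{ij}=\sum_t\Pr[D_tg'=-1]$. Revealing the variables in order gives
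\[\operatorname{Cov}(g,g')=\theta(1-\theta)\sum_t\E\big[\E[D_tg\mid x_{<t}]\,\E[D_tg'\mid x_{<t}]\big]\ge-\iota_{ij}/4.\]
Since $gg'$ is the indicator of $V_j$, it follows that $\mu(A_{ij}^0)\mu(A_{ij}^1)\le\mu(V_j)+\iota_{ij}/4$. On the other hand,
\[\frac2m\sum_i\mu(A_{ij}^0)\mu(A_{ij}^1)=\E\Big[1_{A_j}(x)1_{A_j}(y)\frac{\dist(F(x),F(y))}m\Big]\ge\frac{\mu(A_j)^2-\pi_2}4.\]
With $\iota=\frac1m\sum_{i,j}\iota_{ij}$, we conclude that $\mu(A_j)^2\le8\mu(V_j)+\pi_2+2\iota$.

Let $\xi=8\pi_1+\pi_2+2\iota$ and $T_j=\sum_{j'\ge j}\mu(A_{j'})$. As $\mu(V_j)\le\pi_1+T_{j+1}$, we have $\mu(A_j)\le3\sqrt{T_{j+1}+\xi}$. So the numbers $z_j=\min\{1,T_j+\xi\}$ satisfy $z_j\le4\sqrt{z_{j+1}}$, that is, $z_{j+1}/16\ge(z_j/16)^2$. Also $z_1=1$, since $T_1=1-\pi_1$. Therefore
\begin{equation}\label{eq:xi}
8\pi_1+\pi_2+2\iota=\xi\ge z_{k+1}\ge16^{-2^k}.
\end{equation}

It remains to bound the average of $\iota$ over $\theta$. Let $\Psi(x)$ be $2\lambda\sqrt m\,\phi(x)$ plus the point of the interval $[m/2-\lambda\sqrt m,\,m/2+\lambda\sqrt m]$ nearest to $|F(x)|$. This function is monotone, and its values lie in an interval of length $2k\lambda\sqrt m$. Along an edge inside some $A_j$, it increases by the number of outputs that change. The Margulis--Russo formula (see~\cite{OD}) gives
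\[m\iota\le\sum_t\E_{\mu_\theta}D_t\Psi=\frac d{d\theta}\E_{\mu_\theta}\Psi.\]
So the average of $\iota$ is at most $2k\lambda/(\Delta\sqrt m)$, and averaging \eqref{eq:xi} completes the proof.
\end{proof}

\section{Distinguishers for $k$-Layered Functions}
We now prove the two upper bounds.

\general*
\constantk*

Both follow from one distinguisher for correlated functions. It is a version of the slice-by-slice low-degree test of~\cite{CGLLS}, run on XORs of the outputs.

\begin{proposition}\label{prop:dist}
Let $m\le n^3$, $d\ge1$ and $\delta\le1/4$, and suppose that $d\log n+n\delta^2=o(n)$. Every family of $(d,\delta)$-correlated functions is distinguished in time $\exp(O(d\log n+n\delta^2))$.
\end{proposition}

In both theorems we may assume that $m\le n^3$. Reading only the first $n^3$ outputs changes the claimed exponents by at most a constant factor, since $k\le n$.

For Theorem~\ref{thm:general}, if Lemma~\ref{lem:main}(a) does not apply, then $m=O(k^3\log^6n)$ and Theorem~\ref{thm:old} already gives the claim. Otherwise Proposition~\ref{prop:dist} gives the exponent
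\[O\Big(\frac{k\log^4n}\sigma+\frac{\sigma^2nk^3\log^6n}m\Big),\]
which is $O(w)$ for $\sigma=\min\{1,(m/(nk^2))^{1/3}/\log n\}$.

For Theorem~\ref{thm:constant}, we use Theorem~\ref{thm:old} if $m<16C_k^2$. Otherwise Lemma~\ref{lem:main}(b) gives the exponent $O_k(\sigma^{-1}\log n+\sigma^2n/m)$, and we take $\sigma=\min\{1,(m\log n/n)^{1/3}\}$.

\begin{proof}[Proof of Proposition~\ref{prop:dist}]
Let $\mathcal T$ be the set of triples $(S,T,r)$ with $\emptyset\ne S\subseteq[m]$, $T\subseteq[n]$, $|S|,|T|\le d$ and $0\le r\le n$. Put
\[\beta=n^{-3d},\qquad\tau=\frac{\beta^2e^{-4n\delta^2}}{4(n+1)},\qquad q=\lceil8\tau^{-2}\ln(2n|\mathcal T|)\rceil.\]
We analyze Algorithm~\ref{alg}. If its samples are independent and identically distributed, then by Hoeffding's inequality, with probability at least $1-1/n$, every estimate is at distance less than $\tau/2$ from its expectation.

\begin{algorithm}[ht]
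\caption{A distinguisher for $(d,\delta)$-correlated functions}\label{alg}
Draw $q$ samples $(x^1,y^1),\dots,(x^q,y^q)$\;
\For{$(S,T,r)\in\mathcal T$}{
$Z\leftarrow\frac1q\sum_{a=1}^q\chi_S(y^a)\,\chi_T(x^a)\,[\,|x^a|=r\,]$\;
\If{$|Z|\ge\tau/2$}{Return True\;}}
Return False\;
\end{algorithm}

\head{Soundness.}
The samples of a random function are within statistical distance $q^22^{-n}=o(1)$ of independent uniform pairs. For such pairs every $Z$ has expectation zero, because $S\ne\emptyset$. So the algorithm accepts with probability $o(1)$.

\head{Completeness.}
Let $p,S,T$ witness that $F$ is $(d,\delta)$-correlated. Let $a_r$ be the expectation of $Z$ for the triple $(S,T,r)$, and let $\Lambda_r=(2p)^r(2-2p)^{n-r}$. Slice $r$ contributes $\Lambda_ra_r$ to $\E_{\mu_p}[f_S\chi_T]$. We have
\[\E_{x\sim\mu_p}\Lambda_{|x|}=\big(1+4(p-1/2)^2\big)^n\le e^{4n\delta^2},\]
so the slices with $\Lambda_r>2e^{4n\delta^2}/\beta$ have total $\mu_p$-measure at most $\beta/2$. The sum of $\Lambda_r|a_r|$ over the other slices is thus at least $\beta/2$. Hence some $|a_r|\ge\tau$, and the algorithm accepts with probability $1-o(1)$.

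\head{Complexity.}
We have $|\mathcal T|=n^{O(d)}$ and $q=\exp(O(d\log n+n\delta^2))$. The running time is $q|\mathcal T|\cdot n^{O(1)}$.
\end{proof}

\section{Weak Pseudorandom Functions with Long Outputs}
This section is devoted to the lower bound on security.

\construction*

The main ingredient converts $m$ exponential variables into $m$ fair bits. It uses two layers and works for a whole interval of rates.

\begin{proposition}\label{prop:sampler}
There are maps $H(E,\alpha)\in\{0,1\}^m$ and $b(E,\alpha)\in\{0,1\}$, defined for each $\alpha\in[0,1/20]$ and almost every $E\in(0,\infty)^m$, with the following properties.
\begin{enumerate}
\item[(i)] If $E_1,\dots,E_m$ are independent exponentials of rate $e^{\alpha/\sqrt m}$, then $H(E,\alpha)$ is uniform.
\item[(ii)] If $E'\le E$ and $\alpha'\ge\alpha$, then $b(E',\alpha')\ge b(E,\alpha)$. If these two bits are equal, then also $H(E',\alpha')\ge H(E,\alpha)$.
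\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
A random function of the first $k-1$ input bits is $k$-layered, with $\phi-1$ equal to the weight of those bits. Its outputs are independent and uniform unless two samples agree on those bits, which has probability at most $q^22^{-k}$. So $w=k$ is attainable. It remains to attain $w=\lfloor(nk^2/m)^{1/3}/400\rfloor$ when this number is positive.

\head{The family.}
Put $d=2w$ and $t=\sqrt{nw}\le n/20$. Call an integer $r$ \emph{central} if $|r-n/2|\le t$, and let $r_0$ be the least central integer. On the central integers, $\zeta(r)=\sqrt m\ln\binom rd$ is increasing, with increments at most $\sqrt m\,d/(r+1-d)\le4d\sqrt m/n$. Its total increase is at most
\[8td\sqrt m/n=16w^{3/2}\sqrt{m/n}\le k/500.\]
We can therefore write $\zeta(r)-\zeta(r_0)=j(r)/20+\alpha(r)$, with an integer $0\le j(r)<\lfloor k/2\rfloor$ and $\alpha(r)\in[0,1/20)$.

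Draw independent rate-one exponentials $X_{i,T}$ for all $i\in[m]$ and all $T\subseteq[n]$ of size $d$. We identify strings with sets. For $x$ of central weight $r$, define
\[E_i(x)=\exp\Big(\frac{\zeta(r_0)+j(r)/20}{\sqrt m}\Big)\min_{T\subseteq x}X_{i,T},\]
and set
\[F(x)=H(E(x),\alpha(r)),\qquad\phi(x)=2j(r)+1+b(E(x),\alpha(r)).\]
Almost surely these are defined for all such $x$. Below the central slices let $F=0^m$ and $\phi=1$. Above them let $F=1^m$ and $\phi=k$.

If $x\le y$ have central weights with the same value of $j$, then $E(y)\le E(x)$ and $\alpha(|y|)\ge\alpha(|x|)$. So (ii) shows that $F$ is $k$-layered. For fixed $x$ of central weight $r$, the $E_i(x)$ are independent exponentials of rate $e^{\alpha(r)/\sqrt m}$. So (i) shows that $F(x)$ is uniform.

\head{Security.}
Call the inputs $x^1,\dots,x^q$ \emph{good} if all have central weight and $|x^a\cap x^{a'}|\le n/4+t$ for all $a\ne a'$. By Hoeffding's inequality, this fails with probability at most $(2q+q^2/2)e^{-2w}\le3q^22^{-w}$. Fix good inputs. They are distinct, so a random function gives them independent uniform outputs.

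Call a $d$-set \emph{shared} if it lies in at least two of the inputs. Among the $d$-subsets of $x^a$, the fraction that are shared is at most
\[q\Big(\frac{n/4+t}{n/2-t}\Big)^d\le q(2/3)^{2w}\le q2^{-w}.\]
For each $a$, recompute $F(x^a)$ using a fresh copy of $X_{i,T}$ for every shared $T$, independently for different $a$. The recomputed outputs are independent and uniform. The value $E_i(x^a)$ changes only if the old or the new minimum is attained at a shared set, which has probability at most $2q2^{-w}$. A union bound over $i$ and $a$ shows that the total statistical distance is at most $3q^22^{-w}+2mq^22^{-w}\le5mq^22^{-w}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sampler}]
We will multiply all the $E_i$ by a common factor, depending on their sum, so that they become independent rate-one exponentials.

\emph{The law of the sum.} Let $v(E)=-\sqrt m\ln(\frac1m\sum_iE_i)$. In the situation of (i), the sum has a Gamma distribution, and $v(E)-\alpha$ has density
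\[\gamma(y)=\gamma(0)\exp\big(-m\psi(y/\sqrt m)\big),\qquad\psi(y)=e^{-y}-1+y.\]
This density strictly increases up to $0$ and strictly decreases afterwards. Let $\Gamma$ be its distribution function.

For $|y|\le1$ we have $\psi(y)\ge y^2/e$ and $|\psi'(y)|\le(e-1)|y|$. For $|y|\ge1$ we have $|\psi'(y)|\le e\psi(y)$. Thus $|\psi'|\le3\max\{\sqrt\psi,\psi\}$, and
\begin{equation}\label{eq:gamma}
|\gamma'|\le3\gamma(0)\sup_{a\ge0}\max\{\sqrt a,a\}e^{-a}\le2\gamma(0).
\end{equation}
In particular, $\gamma\ge\gamma(0)/2$ on $[-1/4,1/4]$.

\emph{Two copies of the line.} Let $A=1/8+2\alpha$ and $B=1/8-2\alpha$, both of which lie in $(0,1/4)$. Define $g_0(z,\alpha)$ and $g_1(z,\alpha)$ for $z\in\mathbb R$ by
\begin{align*}
g_0&=z-A\quad(z\le0),&\Gamma(g_0)&=\Gamma(-A)+\int_0^z\big(\gamma(y)-\gamma(y+B)\big)\,dy\quad(z>0),\\
g_1&=z+B\quad(z\ge0),&\Gamma(g_1)&=\Gamma(B)-\int_z^0\big(\gamma(y)-\gamma(y-A)\big)\,dy\quad(z<0).
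\end{align*}
Both integrands are positive. As $z\to+\infty$ in the first line and $z\to-\infty$ in the second, both right sides tend to $\Gamma(-A)+\Gamma(B)-\Gamma(0)$. This equals $\Gamma(g_*)$ for some $g_*=g_*(\alpha)\in(-A,B)$. So, as functions of $z$, the maps $g_0$ and $g_1$ are increasing bijections from $\mathbb R$ onto $(-\infty,g_*)$ and $(g_*,\infty)$ respectively. By construction,
\begin{equation}\label{eq:density}
\gamma(g_0)\,\partial_zg_0+\gamma(g_1)\,\partial_zg_1=\gamma(z)\qquad(z\ne0).
\end{equation}

We claim that, for $b\in\{0,1\}$ and $z\ne0$,
\begin{equation}\label{eq:slopes}
0<\partial_zg_b\le1\qquad\text{and}\qquad\partial_\alpha g_b\le-1.
\end{equation}
This is clear on the linear pieces. On the other two pieces, $g_b\in(-A,B)$, so $\gamma(g_b)\ge\gamma(0)/2$. The integrands are at most $\gamma(0)/2$ by \eqref{eq:gamma}, which proves the first bound. For the second, differentiation gives
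\begin{align*}
\gamma(g_0)\,\partial_\alpha g_0&=-2\gamma(-A)-2\big(\gamma(B)-\gamma(z+B)\big)\le-\gamma(0)&&(z>0),\\
\gamma(g_1)\,\partial_\alpha g_1&=-2\gamma(B)-2\big(\gamma(-A)-\gamma(z-A)\big)\le-\gamma(0)&&(z<0),
\end{align*}
and $\gamma(g_b)\le\gamma(0)$. This proves \eqref{eq:slopes}.

\emph{The maps.} Let $v=v(E)$, and exclude the null set where $v=\alpha+g_*(\alpha)$. Put $b=[v>\alpha+g_*(\alpha)]$, and let $z$ be the unique solution of $\alpha+g_b(z,\alpha)=v$. Define
\[\tilde E=e^{(v-z)/\sqrt m}E,\qquad H_i=[\tilde E_i\le\ln2].\]

For (i), equation \eqref{eq:density} shows that $z$ has density $\gamma$. It is a function of $\sum_iE_i$, and so it is independent of the direction $E/\sum_iE_i$, which is uniform on the simplex. The vector $\tilde E$ has this same direction, and $v(\tilde E)=z$. Hence its coordinates are independent rate-one exponentials, and $H$ is uniform.

For (ii), let $v',b',z',\tilde E'$ correspond to $(E',\alpha')$, so that $v'\ge v$. By \eqref{eq:slopes}, each $\alpha+g_b(z,\alpha)$ is nonincreasing in $\alpha$. The same holds for the limit $\alpha+g_*(\alpha)$, and so $b'\ge b$. If $b'=b$, then
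\[g_b(z',\alpha)-g_b(z,\alpha)\ge\big(\alpha'+g_b(z',\alpha')\big)-\big(\alpha+g_b(z,\alpha)\big)=v'-v\ge0.\]
Since $g_b$ is increasing and $1$-Lipschitz in $z$, it follows that $z'-z\ge v'-v$. Therefore $\tilde E'\le\tilde E$, and $H(E',\alpha')\ge H(E,\alpha)$.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

\noindent\textbf{The output length of one negation.}
The threshold for superpolynomial security with a single negation lies between $n/\log^3n$ and $n/\log n$ output bits. The gap comes from the $n^{O(d)}$ characters examined by Algorithm~\ref{alg}, whereas our construction with terms of size $d$ is shown to resist only $2^{\Omega(d)}$ samples. Where does the threshold lie?

\head{Efficient constructions.}
Our distinguishers work against circuits of any size. The family of Theorem~\ref{thm:construction} is information-theoretic, and we claim no polynomial bound on its size. Can polynomial-size circuits with one negation produce $n^{0.99}$ weakly pseudorandom bits under a standard assumption?

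\head{The dependence on $k$.}
The factor multiplying $(n/m)^{1/3}$ is $k^{5/3}$ in Theorem~\ref{thm:general} and $k^{2/3}$ in Theorem~\ref{thm:construction}. The two bounds agree up to logarithms when $k$ is polylogarithmic. They also agree when $m\ge nk^2$, where a random function of $k-1$ input bits is essentially optimal. We expect this to be true already for length-preserving functions, for which we have proved only the bound $\exp(\tilde O(k^{5/3}))$.

\begin{conjecture}
For $k\le n^{0.99}$, every family of $k$-layered functions from $n$ bits to $n$ bits can be distinguished using $\exp(k\log^{O(1)}n)$ samples.
\end{conjecture}

\end{document}
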